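# A full-Newton step method with doubly logarithmic complexity for diagonally dominant weighted linear complementarity problems, and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted linear complementarity problem; Full-Newton step; Diagonal dominance; M-matrix; Iteration complexity; Lower bound

**Abstract.** We study the weighted linear complementarity problem (WLCP) with positive weights and an arbitrary square matrix. Call a solution σ-dominant if the scaled Newton matrix at that solution has row diagonal dominance margin at least σ. Suppose that such a solution exists for a fixed, known σ > 0. We compute it to relative accuracy ε with one matrix inversion and $\log_2\log_2(n+1)+\log_2\log_2(1/\varepsilon)+O(1)$ full-Newton steps. No starting point is required, and the bound involves neither the handicap nor the size of the data.

The value σ = 0 is a sharp threshold. For rational data, the problem is in NC for each fixed σ > 0 and NP-hard for each σ < 0. For Z-matrices with the solution known within a factor of two, we also determine how many Newton systems a deterministic method needs if it accesses the matrix only through such systems. The number is $\log_2\log_2(1/\varepsilon)\pm O(1)$ for fixed $0<\sigma\le1$, is $\Theta(\log(1/\varepsilon))$ for σ = 0, and is unbounded in $n$ at a fixed accuracy for σ < 0.

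## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a weight vector $\omega>0$ be given. The WLCP, introduced by Potra [1], asks for a pair $(x,s)$ with

$$s=Mx+q,\qquad xs=\omega,\qquad x>0,\quad s>0. \tag{1}$$

A pair satisfying all conditions except $xs=\omega$ is called strictly feasible.

Interior-point methods (IPMs) for (1) are known for monotone problems [1,5] and for the $P_*(\kappa)$-matrices of Kojima et al. [3]; see [2,4]. Their iteration bounds contain $\log(1/\varepsilon)$, a factor depending on the starting point and the dimension, and the handicap κ. The handicap can be exponential in $n$, even for triangular M-matrices [7]. For the unweighted problem, E.-Nagy and Végh [8] replaced it by its best value under rescaling, and Ma, Végh and Vladu [9] reduced the dependence to a square root. Smoothing Newton methods for (1) converge quadratically [6], but only in a neighborhood that depends on the data.

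When $M$ is a symmetric M-matrix, $q=0$ and $\omega=e$, problem (1) is called M-matrix scaling. Vladu [10] solved it in $\tilde O(n^{1/3})$ iterations. Liu, Sidford and Tu [11] then gave a near-optimal parallel algorithm, which follows a path by Newton steps in an $\ell_\infty$-neighborhood. To our knowledge, no global doubly logarithmic bound was known even in this case.

Our starting point is the paper of Chi, Gan, Gao and Chen [2]. They write the Newton system in terms of a nonsymmetric scaling $\overline M$ of $M$, which depends on the weights, and analyze it through the handicap of $\overline M$. In their experiments, however, full steps with a constant update parameter need almost the same number of iterations in every dimension. This raises the question of which property of $\overline M$ makes the number of Newton steps small.

We measure $I+\overline M$ by its diagonal dominance margin σ, at a solution only, and prove three results.

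1. If σ > 0, this local condition gives a global, doubly logarithmic iteration bound for any matrix $M$ (Theorem 1). The condition holds, for example, for every nonsingular M-matrix with $q\le0$, whatever the positive weights.
2. For Z-matrices, the optimal number of Newton systems changes from doubly logarithmic to logarithmic to unbounded as σ passes through zero (Theorem 2). This concerns deterministic methods in the model of Section 5.
3. For rational data the problem is in NC for fixed σ > 0 (Corollary 2). For every σ < 0 it is NP-hard, and it is P-hard already for triangular M-matrices (Theorem 3).

Dominance neither implies nor follows from the $P_*(\kappa)$ property. We make no claim for general $P_*(\kappa)$-WLCP or for zero weights. Table 1 compares the bounds.

**Table 1.** Iteration bounds. Here $C$ depends on the data, and $\kappa'$ and $\beta$ are the parameters of [2].

| Method | Assumption | Iterations |
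|---|---|---|
| [4] | $P_*(\kappa)$, strictly feasible start | $O\big((1+\kappa)\frac{(x^0)^Ts^0/n+\lVert x^0s^0-\omega\rVert}{\min(x^0s^0)}\log\frac C\varepsilon\big)$ |
| [2] | $P_*(\kappa)$, strictly feasible start, $x^0s^0>\omega$ | $O\big((1+(1+\kappa')\beta)\log\frac C\varepsilon\big)$ |
| [10] | symmetric M-matrix, $q=0$, $\omega=e$ | $O\big(n^{1/3}\log\frac C\varepsilon\big)$ |
| Theorem 1 | σ-dominant solution, $0<\sigma\le1$ | $O\big(\sigma^{-2}+\log\log\frac n\varepsilon\big)$ |
| Theorem 1 | the same, with a Z-matrix | $O\big(\log\frac2\sigma+\log\log\frac n\varepsilon\big)$ |

Several of our tools are classical. The first phase of the algorithm adapts the optimally scaled Heron iteration for square roots, used for the polar decomposition by Byers and Xu [14]. Monotone convergence of Newton's method is treated in [15], and data-independent linear rates for probabilistic polynomial systems appear in [16]. The lower bounds use a resisting oracle in the sense of [17] and the dual-rail encoding of circuits [19].

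Section 2 defines σ and states the algorithm. Section 3 analyzes its steps, and Section 4 derives the iteration bound. Section 5 proves that the threshold is sharp, and Section 6 concludes.

Products, quotients, powers and inequalities of vectors are componentwise, and $e$ is the all-ones vector. We write $q_+=\max(q,0)$ and $q_-=\max(-q,0)$. The matrix $M_+$ keeps the positive off-diagonal entries of $M$ and is zero elsewhere. A Z-matrix is one with $M_+=0$. An M-matrix, always nonsingular here, is a Z-matrix $A$ with $Ah>0$ for some $h>0$. Such a matrix has a positive diagonal and a nonnegative inverse, and its principal submatrices are M-matrices [12].

## 2. The full-Newton step method for WLCP

### 2.1. The definition of σ and the search direction

Let $(x^*,s^*)$ solve (1). At this point, the scaled matrix of [2] equals

$$\overline M=\operatorname{diag}(s^*)^{-1}M\operatorname{diag}(x^*).$$

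For $\sigma\in\mathbb R$, we call $x^*$ **σ-dominant** if

$$1+\overline m_{ii}-\sum_{j\ne i}|\overline m_{ij}|\ge\sigma\qquad(i=1,\dots,n). \tag{2}$$

Row $i$ of $\overline M$ sums to $1-q_i/s_i^*$. Hence the left side of (2) is $2-(q+2M_+x^*)_i/s_i^*$, and (2) is equivalent to

$$x^*(q+2M_+x^*)\le(2-\sigma)\,\omega. \tag{3}$$

For a Z-matrix, the threshold σ = 0 is therefore the inequality $qx^*\le2\omega$.

As an example, take Harker's problem [2, Problem 4]. There $M$ is tridiagonal with rows $(-1,4,-1)$, and $q=\omega=e$. A largest component of $x^*$ satisfies $x_i^*(2x_i^*+1)\le1$. Thus $x^*\le e/2$, and the solution is $3/2$-dominant in every dimension.

Our iterates satisfy $xs=\omega$, and the Newton step restores the linear equation. For a matrix $B$, a vector $c$, a point $x>0$ and $s=\omega/x$, the Newton system for the WLCP with data $(B,c,\omega)$ is

$$-B\Delta x+\Delta s=Bx+c-s,\qquad s\Delta x+x\Delta s=0. \tag{4}$$

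The full step $y=x+\Delta x$ is

$$y=\mathcal N(B,c;x):=\big(B+\operatorname{diag}(\omega/x^2)\big)^{-1}(2\omega/x-c). \tag{5}$$

It satisfies

$$By+c=\frac\omega x\Big(2e-\frac yx\Big),\qquad \frac{y(By+c)}{\omega}=e-\Big(\frac yx-e\Big)^2. \tag{6}$$

### 2.2. The algorithm

For $0<\sigma\le1$, put

$$A:=M-M_++\operatorname{diag}\Big(\frac{q_+^2}{4\sigma\omega}\Big),\qquad b:=q_-, \tag{7}$$

and consider the auxiliary WLCP

$$Az=\omega/z+b,\qquad z>0. \tag{8}$$

The first phase approximates a solution of (8) within a factor of two. The second phase works on (1). Each iteration takes a full-Newton step and multiplies the iterate by a scalar that is known in advance.

**Algorithm 1**

> **Input:** $M$, $q$, $\omega>0$, a margin $\sigma\in(0,1]$ and an accuracy $\varepsilon\in(0,1/2]$.
>
> **begin**
>
> 1. Form $A$ and $b$ by (7). Set $G:=A^{-1}$ and $\gamma_j:=\sqrt{\omega_j/G_{jj}}$ for all $j$.
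> 2. Set $K:=n+1$ and $x:=G(\gamma+b)/K$.
> 3. **While** $K>2$, set $x:=\mathcal N(A,-b;\sqrt K\,x)$ and then $K:=(1+K)/(2\sqrt K)$.
> 4. Set $x:=\sqrt\sigma\,x/2$ and $\delta:=4/\sigma-1$.
> 5. **While** $\delta>\varepsilon/2$, compute $y:=\mathcal N(M,q;x)$ and $\eta:=\delta^2/(\delta^2+2\delta+\sigma)$, and update:
>    - if $M$ is a Z-matrix, $x:=y$ and $\delta:=\delta^2/(2\delta+\sigma)$;
>    - otherwise, $x:=y/(1+\eta)$ and $\delta:=2\delta^2/(2\delta+\sigma)$.
> 6. **Return** $y:=\mathcal N(M,q;x)$ and $s:=My+q$.
>
> **end**

## 3. Analysis of the algorithm

We show that Step 3 maintains $x\le z\le Kx$ and that Step 5 maintains $x\le x^*\le(1+\delta)x$. We begin with two standard maximum principles; part (a) is a form of Varah's bound [13].

**Lemma 1.**

*(a) If $\mu_i:=b_{ii}-\sum_{j\ne i}|b_{ij}|>0$ for all $i$, then $B=(b_{ij})$ is nonsingular, and $\|d\|_\infty\le\max_i|(Bd)_i|/\mu_i$ for every $d$.*

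*(b) Let $A$ be an M-matrix and $G=A^{-1}$. Then $G_{jj}>0$. If $z>0$ and $Az\ge0$, then $G_{ij}z_j\le G_{jj}z_i$ for all $i,j$.*

**Proof.** (a) At an index with $|d_i|=\|d\|_\infty$ we have $|(Bd)_i|\ge\mu_i\|d\|_\infty$.

(b) The inequality $1=(AG)_{jj}\le a_{jj}G_{jj}$ gives $G_{jj}>0$. Let $v$ be $z$ minus $z_j/G_{jj}$ times column $j$ of $G$. Then $v_j=0$, and $(Av)_i\ge0$ for $i\ne j$. The principal submatrix on the indices other than $j$ has a nonnegative inverse, so $v\ge0$. □

**Lemma 2.** *Let $A$ be an M-matrix and $b\ge0$. Suppose that $0<l\le u$, $Al\le\omega/l+b$ and $Au\ge\omega/u+b$. Then (8) has a solution in $[l,u]$.*

**Proof.** The function $\xi\mapsto a_{ii}\xi-\omega_i/\xi$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $T_i(x)$ be the point where it equals $b_i+\sum_{j\ne i}|a_{ij}|x_j$. The map $T$ is continuous and order preserving, with $T(l)\ge l$ and $T(u)\le u$. By Brouwer's theorem it has a fixed point in $[l,u]$. □

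The next lemma turns the local condition (2) into information on the location of $x^*$.

**Lemma 3.** *Let $x^*$ be a σ-dominant solution with $0<\sigma\le1$. Then the matrix $A$ in (7) is an M-matrix, and (8) has a solution $z$ with*

$$\sqrt\sigma\,x^*\le z\le 2x^*/\sqrt\sigma. \tag{9}$$

**Proof.** We claim that

$$\tfrac\sigma4s^*+\tfrac12b\ \le\ Ax^*\ \le\ \tfrac1\sigma s^*+b. \tag{10}$$

Fix $i$, and put $\tau=q_i/s_i^*$ and $\nu=(M_+x^*)_i/s_i^*$. By (3),

$$0\le\nu\le1-\sigma/2-\tau/2.$$

If $q_i<0$, then $(Ax^*)_i=s_i^*+b_i-\nu s_i^*$. This lies between $\sigma s_i^*/2+b_i/2$ and $s_i^*+b_i$.

If $q_i\ge0$, then $b_i=0$, $0\le\tau\le2$, and

$$\frac{(Ax^*)_i}{s_i^*}=1-\tau-\nu+\frac{\tau^2}{4\sigma}\ \ge\ \frac\sigma2-\frac\tau2+\frac{\tau^2}{4\sigma}=\frac\sigma4+\frac{(\tau-\sigma)^2}{4\sigma}.$$

The same quotient is at most $1-\tau+\tau^2/(4\sigma)$. This function is convex in τ and is at most $1/\sigma$ at $\tau=0$ and $\tau=2$. This proves (10).

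Since $A$ is a Z-matrix with $Ax^*>0$, it is an M-matrix. By (10), the vectors $l=\sqrt\sigma\,x^*$ and $u=2x^*/\sqrt\sigma$ satisfy the assumptions of Lemma 2. □

**Lemma 4.** *Let $A$ be an M-matrix, let $b\ge0$, and let $z$ solve (8). With $G$ and γ as in Step 1,*

$$z\le G(\gamma+b)\le(n+1)z.$$

**Proof.** From $z=G(\omega/z+b)$ we get $z_j\ge G_{jj}\omega_j/z_j$. Hence $z_j\ge G_{jj}\gamma_j$ and $\omega_j/z_j\le\gamma_j$. The latter gives the left inequality.

By Lemma 1(b), $G_{ij}\gamma_j\le G_{ij}z_j/G_{jj}\le z_i$. Summing over $j$ and adding $Gb\le z$ gives the right inequality. □

**Lemma 5.** *Under the assumptions of Lemma 4, let $0<x\le z\le Kx$ and $y=\mathcal N(A,-b;\sqrt K\,x)$. Then*

$$0<y\le z\le K_+y,\qquad K_+:=\frac{1+K}{2\sqrt K}\le\sqrt K.$$

**Proof.** Put $\hat x=\sqrt K\,x$, $r=z/\hat x$ and $B=A+\operatorname{diag}(\omega/\hat x^2)$. Then $B$ is an M-matrix, and

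$$By=\frac{2\omega}{\hat x}+b,\qquad Bz=\frac\omega{\hat x}\Big(r+\frac er\Big)+b.$$

Since $K^{-1/2}\le r_i\le K^{1/2}$, we have $2\le r_i+1/r_i\le2K_+$. Therefore $By\le Bz\le K_+By$. Multiplying by $B^{-1}\ge0$ completes the proof. □

We now turn to the original problem, where $M$ may have any sign pattern.

**Lemma 6.** *Let $x^*$ be a σ-dominant solution with $\sigma\ge0$. Let $\delta>0$ and $0<x\le x^*\le(1+\delta)x$. If $\sigma=0$, assume also that $x<x^*$. Then $y=\mathcal N(M,q;x)$ is well defined, and*

$$\|y/x^*-e\|_\infty\le\eta:=\frac{\delta^2}{\delta^2+2\delta+\sigma}. \tag{11}$$

*The pair $(x^+,\delta_+)$ produced by Step 5 satisfies $0<x^+\le x^*\le(1+\delta_+)x^+$. If $M$ is a Z-matrix and $x<x^*$, then $x^+<x^*$.*

**Proof.** Put $r=x^*/x$ and $d=e-y/x^*$. The equation defining $y$ in (5) is equivalent to

$$\big(M+\operatorname{diag}(\omega/x^2)\big)(x^*-y)=s^*(e+r^2-2r),$$

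that is, to

$$Bd=(r-e)^2,\qquad B:=\overline M+\operatorname{diag}(r^2).$$

By (2), row $i$ of $B$ has margin at least $r_i^2-1+\sigma>0$. Lemma 1(a) shows that $B$ is nonsingular and that

$$\|d\|_\infty\le\max_i\frac{(r_i-1)^2}{r_i^2-1+\sigma}\le\eta,$$

because $t^2/(t^2+2t+\sigma)$ increases with $t>0$. This is (11).

For a general matrix, $x^+=y/(1+\eta)$ therefore satisfies $x^+\le x^*\le\frac{1+\eta}{1-\eta}x^+$, and

$$\frac{1+\eta}{1-\eta}=1+\frac{2\delta^2}{2\delta+\sigma}.$$

If $M$ is a Z-matrix, then so is $B$, and $Be>0$. Thus $B^{-1}$ is nonnegative with a positive diagonal. It follows that $d\ge0$, and that $d>0$ when $r>e$. Hence $y\le x^*\le y/(1-\eta)$, where $1/(1-\eta)=1+\delta^2/(2\delta+\sigma)$. □

## 4. Doubly logarithmic complexity

Write $\Lambda(\varepsilon):=\log_2\log_2(1/\varepsilon)$.

**Theorem 1.** *Let $\omega>0$, $0<\sigma\le1$ and $0<\varepsilon\le1/2$. Suppose that (1) has a σ-dominant solution $x^*$. Then it has only one, and Algorithm 1 returns a strictly feasible pair $(y,s)$ with*

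$$\|y/x^*-e\|_\infty\le\varepsilon,\qquad\|ys/\omega-e\|_\infty\le\varepsilon. \tag{12}$$

*It uses one matrix inversion and at most*

$$\log_2\log_2(n+1)+\Lambda(\varepsilon)+c(\sigma)$$

*full-Newton steps. Here $c(\sigma)=16/\sigma^2$ in general, and $c(\sigma)=2\log_2(1/\sigma)+7$ for Z-matrices.*

**Proof.** Take $z$ from Lemma 3. By Lemmas 4 and 5, Step 3 maintains $x\le z\le Kx$ and ends after at most $\lceil\log_2\log_2(n+1)\rceil$ iterations. By (9), Step 4 then gives $x\le x^*\le(4/\sigma)x$. By Lemma 6, Step 5 maintains $x\le x^*\le(1+\delta)x$.

*The length of Step 5 for Z-matrices.* The update satisfies

$$1+\sigma/\delta_+=(1+\sigma/\delta)^2. \tag{13}$$

Initially $\log_2(1+\sigma/\delta)\ge\sigma^2/4$. The loop ends once $1+\sigma/\delta\ge1+2\sigma/\varepsilon$, and $1+2\sigma/\varepsilon\le\varepsilon^{-3}$. So it needs at most

$$\lceil\log_2(12\sigma^{-2}\log_2(1/\varepsilon))\rceil\le\Lambda(\varepsilon)+2\log_2(1/\sigma)+5$$

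iterations.

*The length of Step 5 in general.* The quantity $w=2\delta/\sigma$ starts at a value at most $8/\sigma^2-2$ and obeys

$$w_+=w^2/(1+w). \tag{14}$$

While $w\ge1$, it decreases by at least $1/2$ per iteration. This lasts at most $16/\sigma^2-5$ iterations, and one more gives $w<1/2$. Since $w_+\le w^2$, a further $\lceil\Lambda(\varepsilon)\rceil$ iterations give $w\le\varepsilon$, and hence $\delta\le\varepsilon/2$.

Adding Steps 3 and 6 yields the stated bounds.

*The output.* In Step 6, (11) gives $\|y/x^*-e\|_\infty\le\delta/2$. Consequently $\|y/x-e\|_\infty\le2\delta\le\varepsilon$. By (6), $y$ and $s$ are positive and $\|ys/\omega-e\|_\infty\le\varepsilon^2$.

Finally, the same output satisfies (12) for every σ-dominant solution. Letting $\varepsilon\to0$ proves uniqueness. □

**Corollary 1.** *Let $M$ be an M-matrix, not necessarily symmetric, and let $q\le0$ and $\omega>0$. Then (1) has a unique solution, and (12) is reached with one inversion and at most*

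$$\log_2\log_2(n+1)+\Lambda(\varepsilon)+7$$

*full-Newton steps. For $q=0$ and $\omega=e$, the inversion can be replaced by one linear system, with $n$ in this bound replaced by $\|M\|_\infty\|M^{-1}\|_\infty$.*

**Proof.** Here $A=M$, and (8) coincides with (1). Put $h=M^{-1}e>0$. A small and a large multiple of $h$ satisfy the assumptions of Lemma 2, so a solution exists. By (3), every solution is 1-dominant, and Theorem 1 applies.

For $q=0$ and $\omega=e$, take $l=h/\sqrt{\max h}$ and $u=h/\sqrt{\min h}$ in Lemma 2. Start Step 3 from $x=l$ and $K=\sqrt{\max h/\min h}$. The claim follows from $\max h=\|M^{-1}\|_\infty$ and $h_i\ge1/m_{ii}\ge1/\|M\|_\infty$. □

Recall that NC consists of the problems solvable in polylogarithmic parallel time with polynomially many processors.

**Corollary 2.** *Fix $\sigma>0$. For rational data with $\omega>0$ and a σ-dominant solution, a strictly feasible pair satisfying (12) with $\varepsilon=2^{-L}$ can be computed in NC. Here $L$ is given in unary.*

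**Proof.** Rational matrices can be inverted in NC [18]. It remains to avoid square roots and to bound the length of the numbers. After decreasing σ, we may assume that $\sigma\le1$ and that $\sqrt\sigma$ is rational.

Replace each $\gamma_j$ by a rational in $[\gamma_j,2\gamma_j]$. In Step 2, let $K$ be the least number of the form $2^{2^j}$ that is at least $2(n+1)$. For $K\ge4$, Lemma 5 gives $K_+\le\frac58\sqrt K$. In Step 3 we may therefore round $x$ down to four significant bits and set $K:=\sqrt K$.

In Step 5, round $x$ down and increase δ, keeping $O(L)$ significant bits. This can be done so that $x\le x^*\le(1+\delta)x$ is retained and $w$ exceeds the value in (14) by at most $\varepsilon^2/16$. While the loop runs we have $w>\varepsilon$, so $w_+\le2w^2$. Also $w_+\le w-1/6$ whenever $w\ge1/4$. Hence the loop has $O(1+\log L)$ iterations.

All iterates are within a factor polynomial in $n$ of the initial vector, so they have polynomial length. Step 6 is performed exactly. □

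## 5. Sharpness of the threshold

### 5.1. A chain of weighted equations

All instances constructed in this section have $\omega=e$. For $\rho\in[-1/2,2]$, a *node* with input $u$ is a variable $x$ governed by

$$s=(1+\rho)x-2u+(2-\rho),\qquad xs=1. \tag{15}$$

The input is a nonnegative linear combination of earlier variables. Equation (15) has exactly one positive solution. By (3), its row has margin at least ρ whenever $x\le1$.

Substituting $u=1-h$ and $x=1-t$ gives

$$h=f(t):=\Big(1+\frac\rho2\Big)t+\frac{t^2}{2(1-t)}.$$

The inverse $g=f^{-1}$ is increasing and fixes 0. It maps $[0,1/2]$ into itself, because $f(1/2)>1/2$. A *chain* of $\ell$ nodes, each the input of the next, maps $1-h$ to $1-g^\ell(h)$, where $g^\ell$ is the $\ell$-th iterate. We measure its nonlinearity by

$$\Delta(\delta,\ell):=2g^\ell(\delta)-g^\ell(2\delta).$$

**Lemma 7.** *Let $0<\delta\le1/10$.*

*(a) If $\rho=2$, then $\Delta(\delta,1)\ge\delta^2/10$.*

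*(b) If $\rho=0$ and $2/\delta$ is an integer, then $\Delta(\delta,2/\delta)\ge\delta/4$.*

*(c) If $\rho<0$, put $t^*=|\rho|/(1+|\rho|)$. For $0<h<t^*$ we have $g^\ell(h)\to t^*$ and $f^\ell(h)\to0$ as $\ell\to\infty$. In particular, $\Delta(\delta,\ell)\to t^*$ when $2\delta<t^*$.*

**Proof.** (a) Let $t_1=g(\delta)$ and $t_2=g(2\delta)$. On $[0,1/10]$ we have $2t\le f(t)\le37t/18$. Thus $t_1\le\delta/2$ and $t_2\ge36\delta/37$. The equation $f(t_2)=2f(t_1)$ gives

$$2(2t_1-t_2)=\frac{t_2^2}{2(1-t_2)}-\frac{t_1^2}{1-t_1}\ge\frac{t_2^2}2-t_1^2\ge\frac{\delta^2}5.$$

(b) Here $1/f(t)=1/t-1/(2-t)$. For $0<h\le1/5$ this gives $g(h)\le h$ and

$$\tfrac12\le\frac1{g(h)}-\frac1h\le\tfrac59.$$

With $\ell=2/\delta$ we obtain $g^\ell(\delta)\ge9\delta/19$ and $g^\ell(2\delta)\le2\delta/3$. Finally, $18/19-2/3>1/4$.

(c) The increasing function $f$ fixes 0 and $t^*$, and $f(t)<t$ between them. □

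### 5.2. The number of Newton systems

Let $\mathcal Z_\sigma$ be the class of problems (1) in which $M$ is a Z-matrix and some σ-dominant solution lies in $[1/2,1]^n$.

A *Newton-type method* is a deterministic algorithm that knows $n$, $q$ and ω and accesses $M$ only through queries. In a query it chooses diagonal matrices $D_1,D_2$ and vectors $r,a$. It receives the solution of

$$-M\Delta x+\Delta s=r,\qquad D_1\Delta x+D_2\Delta s=a, \tag{16}$$

or is told that the system is singular. Computation between queries is unrestricted. Such queries include products with $M$, system (4) with $B=M$, and the directions obtained from any algebraically equivalent transformation. They do not include systems with $M^T$.

The method has accuracy ε if its output $x$ satisfies $\|x/x^*-e\|_\infty\le\varepsilon$ for some solution $x^*$. Let $Q_\sigma(\varepsilon)$ be the least number of queries that guarantees this on $\mathcal Z_\sigma$ in all dimensions.

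A vector $\xi\in\{-1,0,1\}^m$ is called *balanced* if each value occurs $m/3$ times. The next lemma shows that a nonlinear function of ξ can be kept far from the span of a few affine functions of ξ.

**Lemma 8.** *Let $m$ be a multiple of 3 with $(12m+1)^{k+2}<\exp(m/72)$. Let $1\le t\le k$ and $v^1,\dots,v^{t-1},\alpha,\beta\in\mathbb R^m$. Let $\phi:\{-1,0,1\}\to\mathbb R$ satisfy $\phi(-1)-2\phi(0)+\phi(1)=\Delta>0$. Then there are a balanced ξ and a vector λ with*

$$\|\lambda\|_\infty\le1,\qquad\lambda\perp v^1,\dots,v^{t-1},\ \alpha+\beta\xi,\qquad\lambda^T\phi(\xi)\ge m\Delta/16.$$

**Proof.** For $c\in\mathbb R^t$ and $j\in\{-1,0,1\}$, put

$$R_i(c,j)=\phi(j)-\sum_{p<t}c_pv_i^p-c_t(\alpha_i+\beta_ij).$$

The second difference of $R_i(c,\cdot)$ is Δ, so $|R_i(c,j)|\ge\Delta/4$ for some $j$. Let $\zeta_i(c)$ be the least such $j$.

The vector $\zeta(c)$ is determined by the signs of $6m$ affine functions of $c$. Any $H$ affine functions on $\mathbb R^t$ have at most $\sum_{j\le t}2^j\binom Hj\le(2H+1)^t$ sign vectors [20]. Hence $\zeta(c)$ takes at most $(12m+1)^k$ values.

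Choose ξ uniformly in $\{-1,0,1\}^m$. By Hoeffding's inequality, it agrees with a given vector in fewer than $m/4$ places with probability at most $\exp(-m/72)$. It is balanced with probability at least $(m+1)^{-2}$, since the balanced type is the likeliest of at most $(m+1)^2$ types. So some balanced ξ agrees with every $\zeta(c)$ in at least $m/4$ places.

For this ξ, the $\ell_1$-distance from $\phi(\xi)$ to the span of $v^1,\dots,v^{t-1},\alpha+\beta\xi$ is at least $m\Delta/16$. The duality of $\ell_1$ and $\ell_\infty$ provides λ. □

**Lemma 9.** *Fix $\rho\in[-1/2,2]$. For $t=1,\dots,k+1$, let $0<\delta_t\le1/10$ and $\Delta_t=\Delta(\delta_t,\ell_t)$. Suppose that $\delta_{t+1}\le\Delta_t/32$ for $t\le k$. Then no Newton-type method with $k$ queries has accuracy $\varepsilon<\Delta_{k+1}/2$ on $\mathcal Z_\rho$. This already holds for triangular M-matrices of order $m(1+\sum_t\ell_t)$, with $m$ as in Lemma 8.*

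**Proof.** *The instances.* Layer 0 consists of $m$ variables with $s=x$, so that their values form the vector $o^0=e$. For $t\ge1$, layer $t$ consists of $m$ chains of length $\ell_t$. Their last variables form the output vector $o^t$. The input of chain $i$ in layer $t$ is

$$\frac1m\Big(\frac{1-\delta_t}{\mu_{t-1}}\,e+\xi_i^t\lambda^{t-1}\Big)^To^{t-1}. \tag{17}$$

Here $\xi^t$ is balanced, $\mu_0=1$, and $\mu_t=1-\big(g^{\ell_t}(\delta_t)+g^{\ell_t}(2\delta_t)\big)/3$. We require

$$\|\lambda^{t-1}\|_\infty\le\tfrac12,\qquad(\lambda^{t-1})^To^{t-1}=m\delta_t \tag{18}$$

at the solution.

The coefficients in (17) are nonnegative, so $M$ is a triangular M-matrix and the solution is unique. By induction on $t$, the mean of $o^{t-1}$ is $\mu_{t-1}$, the input (17) equals $1-(1-\xi_i^t)\delta_t$, and

$$o^t=\phi_t(\xi^t),\qquad\phi_t(j):=1-g^{\ell_t}\big((1-j)\delta_t\big).$$

Thus the instance belongs to $\mathcal Z_\rho$, and $\phi_t$ has second difference $\Delta_t$. Neither $q$ nor the diagonal of $M$ depends on the vectors $\xi^t,\lambda^t$. In particular, they do not affect whether a query is singular. For a singular query we put $\Delta x=0$ below.

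*The answers.* Let $M^t$ be the matrix in which the terms $\xi_i^p\lambda^{p-1}$ with $p>t$ are omitted. Before query $t$ we maintain three properties:

- $\xi^1,\dots,\xi^{t-1}$ and $\lambda^0,\dots,\lambda^{t-1}$ are fixed and satisfy (18);
- all previous answers are correct for $M^{t-1}$;
- $\lambda^{t-1}$ is orthogonal to every previous $\Delta x$, restricted to the outputs of layer $t-1$.

For $t=1$, take $\lambda^0=\delta_1e$.

By the third property, the previous answers are correct for $M^t$, whatever $\xi^t$ is. Let $v^1,\dots,v^{t-1}$ be their $\Delta x$-parts on the outputs of layer $t$.

Now solve query $t$ for $M^t$ by forward substitution. The components of $\Delta x$ in the layers before $t$ do not depend on $\xi^t$. Those in chain $i$ of layer $t$ are affine in $\xi_i^t$. So on the outputs of layer $t$ the answer is $\alpha+\beta\xi^t$, with α and β independent of $\xi^t$.

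Choose $\xi^t$ and λ by Lemma 8 with $\phi=\phi_t$. Since $\delta_{t+1}\le\Delta_t/32$, a multiple $\lambda^t$ of λ satisfies (18). Answer the query according to $M^t$. The three properties now hold for $t+1$.

*The conclusion.* After $k$ queries, a balanced vector and its negative are both admissible as $\xi^{k+1}$. The two solutions lie in $[1/2,1]^n$ and differ in some component by $g^{\ell_{k+1}}(2\delta_{k+1})\ge\Delta_{k+1}$. No output has accuracy $\varepsilon<\Delta_{k+1}/2$ for both. □

**Theorem 2.** *Let $0<\varepsilon\le1/2$.*

*(a) For $0<\sigma\le1$,*
$$\Lambda(\varepsilon)-5\le Q_\sigma(\varepsilon)\le\Lambda(\varepsilon)+\log_2(1/\sigma)+3.$$

*(b) For $\sigma=0$,*
$$\tfrac17\log_2(1/\varepsilon)-1\le Q_0(\varepsilon)\le\log_2(1/\varepsilon)+2.$$

*(c) For $\sigma<0$ and $\varepsilon<\min(|\sigma|,1/2)/6$, we have $Q_\sigma(\varepsilon)=\infty$. In dimension $n$, $\Omega(\sqrt{n/\log n})$ queries are necessary, with a constant depending on σ.*

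*All lower bounds hold for triangular M-matrices with $\omega=e$. In (a) one may also take $q=0$.*

**Proof.** For the upper bounds, start from $x=e/3<x^*$ and $\delta=2$, and iterate $x:=\mathcal N(M,q;x)$. By Lemma 6, the error after $k$ queries is at most the current δ. If $\sigma=0$, this equals $2^{1-k}$. If $\sigma>0$, then (13) gives $\log_2(1+\sigma/\delta)\ge2^k\sigma/2$. Since $1+\sigma/\varepsilon\le\varepsilon^{-2}$, it suffices that $2^k\ge4\sigma^{-1}\log_2(1/\varepsilon)$.

For the lower bounds, suppose that $k$ queries suffice, and combine Lemmas 7 and 9.

(a) Take $\rho=2$, $\ell_t=1$ and $\delta_t=320\cdot3200^{-2^{t-1}}$. Then $q=0$ and $\delta_{t+1}=\delta_t^2/320$. We obtain

$$\varepsilon\ge\Delta_{k+1}/2>3200^{-2^{k+1}}>2^{-2^{k+5}}.$$

(b) Take $\rho=0$, $\delta_t=128^{1-t}/10$ and $\ell_t=2/\delta_t$. We obtain $\varepsilon\ge128^{-k}/80$.

(c) Take $\rho=\max(\sigma,-1/2)$ and $\delta_t=t^*/64$. Use one chain length $\ell$ with $\Delta(t^*/64,\ell)\ge t^*/2$. For every $k$ we obtain $\varepsilon\ge t^*/4\ge|\rho|/6$, a contradiction. Since $m=O(k\log k)$ is admissible, the dimension is $O(k^2\log k)$. Larger dimensions are reached by adding variables with $s=x$. □

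### 5.3. Hardness below the threshold

The last result places no restriction on how the algorithm accesses $M$.

**Theorem 3.** *For every $\sigma<0$ there is an $\varepsilon>0$ for which the following task is NP-hard: given a rational WLCP with $\omega=e$ that has a σ-dominant solution, approximate some solution to relative accuracy ε. For triangular M-matrices, the same task is P-hard under logspace reductions.*

**Proof.** Fix the following rationals, with $t^*$ as in Lemma 7(c):

- ρ with $\max(\sigma,-1/2)\le\rho<0$;
- $h\in(0,t^*)$;
- $\lambda\in(0,1)$ with $\theta:=\lambda^{-2}-1\le h/2$.

Put $\mu=1-\lambda$ and $\varepsilon=h/4$.

We represent a bit $v$ by two variables with values $x_v=1-hv$ and $x_{\bar v}=1-h(1-v)$. An ε-approximation determines the bit. One further variable, with $s=x$, has the constant value $x_0=1$.

*Gates.* Given represented bits $v$ and $w$, introduce a variable $x$ with

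$$s=\lambda^{-2}x+1-a,\qquad a=\frac\theta h(x_v+x_w)+\Big(1+\theta-\frac{2\theta}h\Big)x_0.$$

The coefficients in $a$ are nonnegative, and $a=1+\theta-\theta(v+w)$. Checking the three values of $v+w$ shows that the positive solution of $xs=1$ is

$$x=\lambda^{v+w}=(1-\mu v)(1-\mu w).$$

This row has margin at least 1. Moreover,

$$x+\frac\mu h(x_{\bar v}+x_{\bar w})=C+\mu^2vw,\qquad C:=1+\frac{2\mu(1-h)}h.$$

The same construction applies to the products $\bar vw$, $v\bar w$ and $\bar v\bar w$.

Let $F$ be a nonconstant Boolean function of $v$ and $w$. Add these expressions over the input patterns where $F=0$, and normalize. This gives a nonnegative combination of variables with value $1-h'F(v,w)$, for a constant $h'>0$.

By Lemma 7(c), $f^\ell(h)\le h'$ for some $\ell$. A convex combination with $x_0$ then has value $1-f^\ell(h)F$. A chain of $\ell$ nodes maps this value exactly to $1-hF$. Applying the construction to $F$ and to $1-F$ represents the output of the gate.

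Each gate uses a bounded number of variables, with coefficients from a fixed finite set of rationals. Each new row has a positive diagonal entry, nonpositive entries in earlier columns, zeros in later columns, and margin at least ρ.

*P-hardness.* Given a circuit and its input, create each input variable of value $c\in\{1,1-h\}$ by the row $s=x/c^2$. Then add the gates in order. The matrix is a triangular M-matrix, and the unique solution is ρ-dominant and encodes the value of the circuit. The circuit value problem is P-complete [19].

*NP-hardness.* Given a circuit, create each input bit by the rows

$$s_v=-\frac{x_v}{1-h}+1+\frac1{1-h},\qquad s_{\bar v}=\frac{x_v}{1-h}.$$

The first row has exactly the solutions $x_v=1$ and $x_v=1-h$. The second then gives the complementary value. Their margins are at least $-h/(1-h)>\rho$ and 0, respectively.

Add the gates, and let $x_{\rm out}$ be the variable $x_v$ of the output bit. Finally add a variable $x$ with

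$$s=-x-|\rho|x_{\rm out}+2+|\rho|(1-h).$$

Its equation is $x+1/x=2+|\rho|(1-h-x_{\rm out})$. This has a positive solution exactly when the output bit is 1. In that case $x=1$, and the margin is at least ρ.

So the solutions correspond to the satisfying assignments, and all of them are σ-dominant. A polynomial-time algorithm for the task would decide circuit satisfiability: run it for its time bound, read off the input bits, and evaluate the circuit. □

## 6. Conclusions

For positive weights, diagonal dominance of the scaled Newton matrix at a solution is enough to find that solution without a starting point. For each fixed positive margin, the number of full-Newton steps is doubly logarithmic in $n$ and $1/\varepsilon$ and otherwise independent of the data. For Z-matrices, the dependence on ε is optimal up to an additive constant among deterministic Newton-type methods. Any fixed negative margin already admits NP-hard instances.

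Three questions remain open. We do not know whether the term $\log\log n$ is necessary, whether $16/\sigma^2$ can be replaced by a power of $\log(1/\sigma)$ for general matrices, or whether the lower bounds of Theorem 2 hold for symmetric matrices.
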